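# LEXICOGRAPHIC TRACING CAN MISS THE SUBGAME PERFECT OUTCOME FROM EVERY STARTING VECTOR

Claude

*Autonomous unpublished manuscript*

The pivoting algorithm of von Stengel, van den Elzen, and Talman finds a normal form perfect equilibrium of an extensive two-person game from any completely mixed starting vector. This paper shows that choosing the starting vector cannot strengthen that guarantee to subgame perfection. We construct a game tree, and an open set of payoffs, with exactly two equilibrium outcomes. One comes from the unique subgame perfect equilibrium and is better for both players. The other comes from a component of index zero. With its lexicographic rule, the algorithm returns the second outcome from every starting vector, including the subgame perfect equilibrium itself. For starting vectors outside finitely many hyperplanes, the rule for breaking ties is irrelevant. Player 2 has only three choices, which is the minimum among outside option games with a nondegenerate subgame.

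**Keywords:** Equilibrium index, extensive game, linear tracing procedure, sequence form, subgame perfection.

## 1. Introduction

In this paper we determine a limit to the refinements that can be obtained with the algorithm of von Stengel, van den Elzen, and Talman (2002), cited below as SET. That algorithm follows a path from a freely chosen starting vector to an equilibrium of an extensive two-person game. A completely mixed starting vector yields a normal form perfect equilibrium. SET note that this equilibrium need not be perfect in the extensive form. They also propose to vary the starting vector in order to find other equilibria. One may therefore hope that some starting vector, for example one close to a sequential equilibrium, produces a sequential equilibrium outcome.

We show that there may be no such starting vector. In our example, player 1 either takes an outside option or enters a subgame with simultaneous moves. The subgame has a unique equilibrium, which both players prefer to the outside option. Nevertheless, the algorithm with its lexicographic rule always ends at the outside option (Theorem 6.1). This remains true after any small change of the payoffs, and it holds for the sequence form and for the reduced normal form. For almost every prior, the linear tracing procedure of Harsanyi and Selten (1988), applied to the normal form, selects the same outcome (Theorem 5.2).

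The closest earlier result is due to Balthasar (2010). She showed that the normal form algorithm of van den Elzen and Talman (1991) does not reach the completely mixed equilibrium of a 3 × 3 coordination game from generic priors, although that equilibrium has index +1. In her game the algorithm finds strict equilibria, so no refinement is violated. By adding strategies, the mixed equilibrium can be made unique (Hofbauer, 2003; von Schemde and von Stengel, 2008), but then every starting vector leads to it. We use both ideas. The new step is to make the equilibrium unique in a subgame while keeping it unreachable in the whole game. As a consequence, the algorithm misses every equilibrium component of nonzero index.

Gul's three-player example in Kohlberg and Mertens (1986) shows that robustness against normal form trembles does not imply backward induction. Components of index zero in two-person extensive games are studied by Hauk and Hurkens (2002) and by Pahl and Pimienta (2024). These works ask which equilibria survive perturbations. Our subgame perfect equilibrium survives all small perturbations, and the obstacle is that no run of the algorithm leads there. Goldberg, Papadimitriou, and Savani (2013) proved that predicting the result of tracing is PSPACE-complete, which does not restrict the refinements that can be reached. Miltersen and Sørensen (2010), Farina and Gatti (2017), and Zhang et al. (2026) compute quasi-perfect, extensive form perfect, and proper equilibria, respectively, using other perturbations. Our example shows that no choice of starting vector can replace those perturbations.

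The proof studies the path that contains the subgame perfect equilibrium. The mixed strategies of player 2 form a triangle, with her equilibrium strategy at the center. The path leaves the center along one of three curves. We bend all three curves into the region where player 1 prefers the outside option, and block the path there with five additional strategies. Player 2 then uses at least two choices along the entire path. In the initial basis of the algorithm she uses at most one.

Section 2 recalls the algorithm. Section 3 defines the game, and Section 4 illustrates its paths. The separation argument is given in Section 5 and extended to all starting vectors in Section 6. Section 7 treats index and stability. Section 8 gives two positive results that delimit the example.

## 2. The algorithm for games with an outside option

In the sequence form, the realization plans of the players are the nonnegative solutions of $Ex=e$ and $Fy=f$. The first equation gives the empty sequence weight one. The row for an information set has entry $-1$ for the sequence leading to that set and $+1$ for its extensions by the choices there. The payoff matrices are $A$ and $B$.

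Let $(p,q)$ be a pair of realization plans, the *starting vector*. We write $t$ for the variable $z_0$ of SET. Their Algorithm 3.3 follows solutions of

$$
\begin{aligned}
0&=-e+Ex+et, &\qquad 0&\le E^\top u-A(y+tq)\ \perp\ x\ge 0,\\
0&=-f+Fy+ft, & 0&\le F^\top v-B^\top(x+tp)\ \perp\ y\ge 0,
\end{aligned}
\tag{2.1}
$$

where $t\ge0$, the vectors $u,v$ are free, and $\perp$ denotes complementarity. It starts at $t=1$, $x=0$, $y=0$. The components of $y$ in the initial basis belong to a basis of player 2's best response linear program. It then pivots until $t$ first becomes zero, when $(x,y)$ is an equilibrium. If $E$ and $F$ are single rows of ones, this is the normal form algorithm, whose path is that of the linear tracing procedure (van den Elzen and Talman, 1999).

Ties are resolved by the *lexicographic rule* (SET, Section 6; Koller, Megiddo, and von Stengel, 1996). By this we mean the following. Add $\varepsilon,\varepsilon^2,\ldots,\varepsilon^n$, in any fixed order, to the $n$ expressions in (2.1) that are required to be zero or nonnegative, other than $x$ and $y$ themselves. Then every basis of the run, except possibly the last, is feasible for this perturbed system for all small $\varepsilon>0$.

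An *outside option game* has the following tree. Player 1 chooses Out, which ends the game, or In. After In, he chooses a row $r$, and player 2 chooses a column $k$ without seeing $r$. Thus In leads to a subgame. Until Section 8 there are three columns.

Let $a_r,b_r\in\mathbb R^3$ be the payoffs of the two players in row $r$, where $a_r$ is measured relative to player 1's payoff for Out. Let $\Delta$ be the triangle of mixed strategies of player 2, and let

$$\varphi(y)=\max_r\,a_r\cdot y .$$

A row that attains this maximum is called *optimal* at $y$. Out is a best response to $y$ exactly when $\varphi(y)\le0$.

From now on, $x_r$ and $p_r$ are the weights of the sequence (In, $r$), and $y,q$ are the vectors of column weights. We allow two small parameters $\gamma\in\mathbb R$ and $\beta\in\mathbb R^3$, which will represent the lexicographic perturbation. Put

$$
\bar y=y+tq,\qquad m=\sum_r x_r,\qquad g=\sum_r p_rb_r,\qquad w=\sum_r x_rb_r+tg+\beta .
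$$

A *solution* is a triple $(x,y,t)\ge0$ with $\bar y\in\Delta$ and $m\le 1-t+\gamma$ such that

$$x_r>0\ \Longrightarrow\ r\text{ is optimal at }\bar y\text{ and }\varphi(\bar y)\ge0,\tag{2.2}$$

$$m<1-t+\gamma\ \Longrightarrow\ \varphi(\bar y)\le0,\tag{2.3}$$

$$y_k>0\ \Longrightarrow\ w_k=\max\{w_1,w_2,w_3\}.\tag{2.4}$$

For $\gamma=0$ and $\beta=0$, the weight of Out is $1-t-m$, and these conditions say that only best responses receive weight beyond $t(p,q)$. By Lemma 3.2 of SET, every point that fulfills (2.1) gives such a solution.

## 3. The game

We use the coordinates

$$\xi=18(y_3-y_2),\qquad \eta=18(2y_1-y_2-y_3)$$

on $\Delta$. The three vertices are $(0,36)$, $(-18,-18)$, and $(18,-18)$, and the center is $(0,0)$. Moreover,

$$y_1-y_2=\frac{\eta+\xi}{36},\qquad y_1-y_3=\frac{\eta-\xi}{36},\qquad y_3-y_2=\frac{\xi}{18}.\tag{3.1}$$

Consider the convex function

$$
\varphi=1000(\eta+2)+\max\{\eta,\xi,-\xi\}+\sum_{\substack{-8\le h\le5\\ h\ne0}}|\xi-h|+\sum_{h\in\{-5,-4,-3,-2,10\}}|\eta-h|,
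\tag{3.2}
$$

where $h$ runs over integers. Its domains of linearity divide $\Delta$ into 103 closed cells, arranged in seven layers as in Table 3.1.

The game $G$ has one row $r$ for each cell. The vector $a_r$ is defined by requiring that $a_r\cdot y$ equal (3.2) on that cell. Then (3.2) is the function $\varphi$ of Section 2, and each row is optimal exactly on its cell. Out gives both players payoff zero.

| Layer | ≤−8 | −8 | −7 | −6 | −5 | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 | ≥5 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 1: $\eta\ge10$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| 2: $\lvert\xi\rvert\le\eta\le10$ | 2 | 1 | 1 | 13 | 13 | 13 | 13 | 13 | 1\* | 1\* | 12 | 12 | 12 | 12 | 12 |
| 3: $-2\le\eta\le\lvert\xi\rvert$ | 2 | 1 | 1 | 13 | 23 | 23 | 23 | 23 | 2\* | 3\* | 32 | 32 | 32 | 32 | 12 |
| 4: $-3\le\eta\le-2$ | 2 | 1 | [32] | 13 | 23 | [31] | 2 | [13] | 21 | 31 | [12] | 3 | [21] | 32 | 12 |
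| 5: $-4\le\eta\le-3$ | 2 | 1 | 1 | 1 | 2 | 2 | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 3 | 1 |
| 6: $-5\le\eta\le-4$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 3 | 1 |
| 7: $\eta\le-5$ | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 1 |

Table 3.1.—The cells of $G$ and the payoffs of player 2. The heading $h$ stands for $h\le\xi\le h+1$. In each of layers 1 and 2, the positions $-1$ and $0$ form a single cell.

The entries define the vectors $b_r$. A single digit $i$ gives player 2 payoff 60 in column $i$ and zero otherwise. An entry $ij$ gives her 201 in column $i$, 100 in column $j$, and zero in the remaining column. Stars and brackets only identify rows for later use.

The first digit is the *label* of the row, and is player 2's best response to it. Describing games by labeled regions follows Shapley (1974) and Savani and von Stengel (2016). The starred rows are the *central rows*, which we number 1, 2, 3 by their labels. They form a coordination game with the three columns.

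The terms of (3.2) after the first have a positive sum, which is at most $36+13\cdot26+5\cdot41<1000$ on $\Delta$. Hence

$$\varphi>0\ \text{ for }\eta\ge-2,\qquad \varphi<0\ \text{ for }\eta\le-3.\tag{3.3}$$

A game *near* $G$ has the same tree and payoffs sufficiently close to those of $G$.

**Lemma 3.1:** *In every game near $G$, the subgame has a unique equilibrium $(x^\circ,c)$. It uses exactly the three central rows and all three columns, and $\varphi(c)>0$. The Nash equilibria of the whole game are the unique subgame perfect equilibrium $(\mathrm{In},x^\circ,c)$ and those where player 1 chooses Out and $\varphi(y)\le0$.*

**Proof:** Let $\{i,j,l\}=\{1,2,3\}$. Every row of $G$ whose label is not $j$ satisfies $b_{ri}+b_{rl}-2b_{rj}\ge1$. So column $j$ is not a best response to a mixture of such rows. In an equilibrium $(x,y)$ of the subgame, each column that is used must therefore be the label of a cell containing $y$.

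The side $y_1=0$ meets only layer 7. The line $\eta=10$ meets the other two sides at $|\xi|=26/3>8$. Hence the side $y_2=0$ meets only layer 1 and the last column of the table, and the side $y_3=0$ meets only layer 1 and the first column. Counting modulo 3, label $j+1$ is thus absent from the side $y_j=0$. Every boundary point has $y_j=0<y_{j+1}$ for some $j$, so no equilibrium lies on the boundary.

Cells with a common point lie in a $2\times2$ block of adjacent entries of the table. The only such block with three labels is the starred one. So $y$ is the center, and the indifference of player 2 forces equal weights on the central rows. The payoffs are 2075 and 20.

Equilibria of nearby subgames are close to this one. They use exactly the central rows and all columns, so they are determined by nonsingular linear equations. This gives uniqueness near $G$.

Finally, a Nash equilibrium that reaches the subgame must induce $(x^\circ,c)$ there, and then In is strictly better than Out. If the subgame is not reached, the only equilibrium condition is $\varphi(y)\le0$. ∎

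We now describe the sets that will confine the path. Let $(i,j,l)$ be any ordering of $1,2,3$. Let $R_j$ consist of the central rows $i$ and $l$ and all unbracketed rows with entry $ij$ or $lj$. Let $r^*$ be the row of $R_j$ in layer 4 that has label $i$. For any game near $G$, define the closed sets

$$
\begin{aligned}
K'&=\{y\in\Delta:\ \varphi(y)\ge0,\text{ and rows of }R_j\text{ with both labels }i,l\text{ are optimal at }y\},\\
K''&=\{y\in\Delta:\ \varphi(y)=0,\text{ and }r^*\text{ is optimal at }y\},
\end{aligned}
$$

and $K=K'\cup K''$. Note that $c\in K'$.

**Lemma 3.2:** *In every game near $G$, the following hold for all $y\in K$.*

(a) *If $y=c$, the optimal rows are the central rows. If $y\in K'\setminus\{c\}$, all optimal rows belong to $R_j$.*

(b) *If $\varphi(y)=0$, all optimal rows lie in layer 4. If $y\in K''$, at most one row besides $r^*$ is optimal. That row either belongs to $R_j$ and has entry $lj$, or has entry $[jl]$.*

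(c) *We have $y_j\le c_j$. If a central row is optimal at $y$, then $y_i\ge c_i$ and $y_l\ge c_l$. Otherwise, $y_i$ and $y_l$ are at least $y_j+1/40$.*

**Proof:** First consider $G$. By the table, $K'$ is the part where $\varphi\ge0$ of the following polygonal curve $T_j$:

$$
\begin{aligned}
T_1&:\ (0,0)\to(0,-3),\\
T_2&:\ (0,0)\to(5,5)\to(5,-3),\\
T_3&:\ (0,0)\to(-5,5)\to(-5,-3).
\end{aligned}
$$

By (3.3), the last point of $T_j$ is not in $K'$, and $\varphi=0$ implies $-3<\eta<-2$. Claims (a) and (b) can now be read from the table.

A central row is optimal on $K$ only along the initial segment of $T_j$, which ends at $(0,-2)$, $(1,1)$, or $(-1,1)$, respectively. On that segment, $y_i=y_l>1/3>y_j$ except at $c$.

The set $K''$ has $|\xi|\le1$ if $j=1$, has $\xi\ge4$ if $j=2$, and has $\xi\le-4$ if $j=3$. By (3.1), every point of $K$ at which a noncentral row is optimal therefore satisfies $y_i,y_l\ge y_j+1/36$. This proves (c) for $G$.

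Suppose now that a claim fails for a sequence of games tending to $G$, at points $y^\nu$ of their sets $K$. Pass to a subsequence on which the set of optimal rows is constant, membership in $K'$ and $K''$ is constant, and $y^\nu\to y$. Those rows are optimal at $y$ in $G$, and $y$ belongs to the corresponding set $K'$ or $K''$ of $G$.

If $y$ is not the center, the restrictions on optimal rows carry over to $y^\nu$. So do the inequalities in (c), since the relevant ones are strict at $y$.

If $y$ is the center, then eventually $\varphi(y^\nu)>0$ and only central rows are optimal at $y^\nu$. So $y^\nu$ lies on the ray from $c$ on which rows $i,l$ tie and are at least as good as row $j$. Row $j$ is strictly worse there except at $c$. In the coordinate order $(i,l,j)$, the direction of this ray tends to $(1,1,-2)$. Again all claims hold for large $\nu$, a contradiction. ∎

## 4. Illustration of the paths

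Consider $G$ with a completely mixed starting vector close to the subgame perfect equilibrium. Suppose that column 2 is the unique best response to $p$, and that $q_2>q_1>q_3$.

1. The algorithm begins with central row 2 and column 2. As $t$ decreases, $\bar y$ moves from $q$ towards the vertex $(-18,-18)$, slightly above the line $\eta=\xi$.
2. The optimal row changes three times. Each new row has label 2, so player 2 stays with column 2.
3. Near $(-2.07,-2.07)$, the value $\varphi(\bar y)$ becomes zero. Player 1 switches to Out, which remains optimal until $t=0$.

The subgame perfect equilibrium lies on a different path. Suppose that $p$ is much closer to its equilibrium value than $q$ is. As $t$ increases from zero, $\bar y$ stays at $c$ until $y_2$ vanishes. Player 1 then gives up central row 2, and $\bar y$ follows $T_2$ while player 2 uses columns 1 and 3. When $\varphi(\bar y)=0$, player 1 shifts weight to Out until column 2 is a best response again. Finally $t$ returns to zero, at another equilibrium with outcome Out.

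For other starting vectors, this second path may turn from $T_j$ onto the curve $\varphi=0$. The bracketed rows prevent it from escaping along that curve.

## 5. Separating the subgame perfect equilibrium from the start

Fix a game near $G$, a starting vector, and small $\gamma,\beta$. For vectors in $\mathbb R^3$, write $z\equiv z'$ if $z-z'$ is a multiple of $(1,1,1)$. Define $\hat x(t),\hat y(t)\in\mathbb R^3$ by

$$
\sum_{k=1}^3\hat x_k(t)=1-t+\gamma,\qquad \sum_{k=1}^3\hat x_k(t)\,b_k+tg+\beta\equiv0,\qquad \hat y(t)=c-tq,
\tag{5.1}
$$

where $b_1,b_2,b_3$ belong to the central rows. These six affine functions describe the line segment of solutions that begins at the subgame perfect equilibrium, or at its perturbation.

At $t=0$ they are all close to $1/3$. Let $t_0$ be the first positive value at which one of them vanishes. Then $t_0\le1$, because the components of $\hat y(t)$ sum to $1-t$. For $0<\tau<1$, consider two nondegeneracy conditions.

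(N1) Exactly one of the six functions vanishes at $t_0$.

(N2) The three components of $tg+\beta$ are distinct for every $t\in[\tau,1]$.

**Lemma 5.1:** *There are an open neighborhood $\mathcal U$ of the payoffs of $G$ and a number $\kappa>0$ with the following property. Take any game in $\mathcal U$, any starting vector, and $|\gamma|,\|\beta\|\le\kappa$, and assume (N1) and (N2). Then the set of solutions with $t\ge\tau$ has a relatively open and closed subset $Z$ such that:*

(a) *$Z$ contains each of these solutions in which all central rows and all columns have positive weight;*

(b) *every solution in $Z$ has at least two positive components of $y$.*

**Proof:** We write $o(1)$ for quantities that tend to zero as the payoffs tend to those of $G$ and $(\gamma,\beta)\to0$. All such estimates below are uniform in the starting vector, in $\tau$, and in the solution. Together with Lemmas 3.1 and 3.2, they determine $\mathcal U$ and $\kappa$.

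By (N1), there is a unique $j$ with $\hat x_j(t_0)=0$ or $\hat y_j(t_0)=0$. By (N2), the other two indices can be named $i,l$ so that

$$tg_i+\beta_i<tg_l+\beta_l\qquad(\tau\le t\le1).\tag{5.2}$$

With the set $K$ for this ordering, let

$$Z=\{\text{solutions with }t\ge\tau,\ \ \bar y\in K,\ \ w_i=w_l\ge w_j\}.$$

This set is closed. If all central rows and all columns have positive weight, then $\bar y=c$ and $w\equiv0$, which proves (a).

Fix a solution in $Z$. Put $s=w_i-w_j\ge0$, and let $\mathbf e_j$ be the $j$th unit vector. Then $w+s\mathbf e_j\equiv0$, so (5.1) gives

$$\sum_r x_rb_r+s\,\mathbf e_j\ \equiv\ \sum_{k=1}^3\hat x_k(t)\,b_k.\tag{5.3}$$

*Step 1: $t\le t_0$.* If $\hat y_j(t_0)=0$, then $q_j>0$, and Lemma 3.2(c) gives $tq_j\le\bar y_j\le c_j=t_0q_j$.

Suppose instead that $\hat x_j(t_0)=0$. Let $N$ be the linear form that vanishes on $(1,1,1)$ and has $N(b_i)=N(b_l)=1$. In $G$ it is $N(z)=(z_i+z_l-2z_j)/60$. Thus $N(\mathbf e_j)<0$ and $N(b_j)=-2+o(1)$.

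By Lemma 3.2, a noncentral row that is optimal on $K$ has entry $ij$, $lj$, or $[jl]$. Each such row has $N(b_r)\le1/60+o(1)$. Applying $N$ to (5.3) yields

$$\bigl(1-N(b_j)\bigr)\,\hat x_j(t)\ \ge\ 1-t+\gamma-\sum_r x_rN(b_r).\tag{5.4}$$

All rows in use have $N(b_r)\le1$, so the right side is nonnegative. Hence $\hat x_j(t)\ge0$, that is, $t\le t_0$.

In both cases, (N1) now implies

$$\hat x_i(t)>0,\quad \hat x_l(t)>0,\quad \hat x_j(t)\ge0,\quad tq_i<c_i,\quad tq_l<c_l.\tag{5.5}$$

*Step 2: $y_i>0$ and $y_l>0$.* If a central row is optimal at $\bar y$, this follows from Lemma 3.2(c) and (5.5).

Otherwise put $\rho=t/t_0\le1$, so that $tq_k\le\rho c_k$ for all $k$. We claim that

$$tq_j\ \ge\ \rho c_j-1/60-o(1).\tag{5.6}$$

If $\hat y_j(t_0)=0$, then $tq_j=\rho c_j$. If $\hat x_j(t_0)=0$, then $\hat x_j(t)=(1-\rho)\hat x_j(0)$, so the left side of (5.4) is $1-\rho+o(1)$. Its right side is at least $1-t-1/60-o(1)$, because no central row is used. Therefore $\rho-t\le1/60+o(1)$. Now (5.6) follows from

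$$tq_j=t-tq_i-tq_l\ \ge\ t-\rho(1-c_j)=\rho c_j-(\rho-t).$$

By (5.6) and Lemma 3.2(c),

$$tq_i\le\rho c_i\le\rho c_j+o(1)\le\bar y_j+1/60+o(1)<\bar y_j+1/40\le\bar y_i.$$

So $y_i>0$, and likewise $y_l>0$. This proves (b). By (2.4), it also shows that all nearby solutions satisfy $w_i=w_l\ge w_j$.

*Step 3: all nearby solutions have $\bar y\in K$.* If $x$ uses rows of $R_j$ with both labels $i$ and $l$, then so do all nearby solutions. They have $\bar y\in K'$ by (2.2).

This case always applies when $\bar y=c$. Indeed, then $m=1-t+\gamma$ and only central rows are used. By (5.3), their weights are $\hat x(t)+sd$, where

$$\sum_k d_k=0,\qquad \sum_k d_kb_k+\mathbf e_j\equiv0.$$

Here $d_i$ and $d_l$ are $1/180+o(1)$, so $x_i,x_l>0$ by (5.5).

In the remaining case $\bar y\ne c$, so each row in use belongs to $R_j$ or has entry $[jl]$. By $w_i=w_l$ and (5.2), some row in use has $b_{ri}>b_{rl}$. It must be a row of $R_j$ with label $i$. Hence no row with label $l$ is used. We show that

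$$m<1-t+\gamma.\tag{5.7}$$

Suppose first that all rows in use have label $i$. Let $L(z)=z_i-z_l$. These rows have $L(b_r)\ge L(b_i)>0$, and $L(b_i)$ exceeds both $L(b_j)$ and $L(b_l)$. By (5.3) and (5.5),

$$mL(b_i)\le\sum_k\hat x_k(t)L(b_k)<(1-t+\gamma)L(b_i),$$

which gives (5.7).

Otherwise the bracketed row is used. By Lemma 3.2, the only other row in use is $r^*$. Apply the form $z\mapsto z_j-z_l$ to (5.3). Its values on these two rows are $101+o(1)$ and $100+o(1)$. Its value on $\mathbf e_j$ is one, and on each central row it is at most $60+o(1)$. Hence

$$(100-o(1))\,m\le(60+o(1))(1-t+\gamma).$$

Since $1-t+\gamma>0$ by (5.5), this again gives (5.7).

We have $m>0$, so (2.2), (2.3), and (5.7) imply $\varphi(\bar y)=0$. By Lemma 3.2(b), the row with label $i$ that is used is $r^*$. The strict inequalities $x_{r^*}>0$ and (5.7) hold for all nearby solutions as well, and force $\bar y\in K''$ for them.

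Steps 2 and 3 show that $Z$ is relatively open. ∎

**Theorem 5.2:** *For each game in $\mathcal U$, the following holds for all starting vectors outside at most 18 hyperplanes. Any path of solutions of (2.1) that begins at $t=1$ and reaches $t=0$ first does so at an equilibrium with outcome Out. In particular, every terminating run of the algorithm has that outcome, however ties are broken.*

**Proof:** Let $\gamma=0$ and $\beta=0$. Then $\hat x(t)=x^\circ-t\hat p$, where $\hat p$ is an affine function of $p$. If $p$ is concentrated on the central rows, then $\hat p=(p_1,p_2,p_3)$.

Condition (N1) can fail only if two of the six numbers $\hat p_k/x^\circ_k$ and $q_k/c_k$ are equal. Condition (N2) holds for every $\tau$ unless two components of $g$ are equal. These are $15+3$ affine equations in $(p,q)$, and none holds identically.

Take a starting vector that satisfies none of them. Suppose that a path first reaches $t=0$ at the subgame perfect equilibrium. Shortly before, all central rows and all columns have positive weight. Up to that point, $t$ is bounded below by some $\tau>0$. By Lemma 5.1, this whole part of the path lies in $Z$. But its first point has $y=0$, a contradiction. By Lemma 3.1, the only other equilibrium outcome is Out. ∎

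## 6. Degenerate starting vectors

Theorem 5.2 needs an exceptional set. If the starting vector is itself an equilibrium, then $(x,y)=(1-t)(p,q)$ is a path of solutions leading to that equilibrium. We now show that the lexicographic rule never follows such a path to the subgame perfect equilibrium.

**Theorem 6.1:** *For every game in $\mathcal U$ and every starting vector, the algorithm with the lexicographic rule of Section 2 ends at an equilibrium with outcome Out. This holds for the sequence form and for the reduced normal form.*

**Proof:** We first express the perturbed system in the form (2.2)–(2.4). In the sequence form, the equation for player 1's second information set says that $x_{\rm In}$ equals $m$ plus a positive power of $\varepsilon$. So $x_{\rm In}>0$, and the inequality for In is tight. The dual variables of his two information sets therefore differ by a constant of size $O(\varepsilon)$. Also, $y_\emptyset+t$ is a constant $1-O(\varepsilon)$.

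Adding the equations of each player gives

$$m+x_{\rm Out}=1-t-\delta_1,\qquad y_1+y_2+y_3=1-t-\delta_2,$$

with constants $\delta_1,\delta_2=O(\varepsilon)$. In the reduced normal form these two equations hold directly. Divide $x,y,t$ by $1-\delta_2$ and keep their names. Then $\bar y\in\Delta$ and $m+x_{\rm Out}=1-t+\gamma$, where $1+\gamma=(1-\delta_1)/(1-\delta_2)$.

Let $U$ be the slack of the inequality for Out. The conditions for Out and for the rows become

$$0\le U\ \perp\ x_{\rm Out}\ge0,\qquad 0\le U-a'_r\cdot\bar y\ \perp\ x_r\ge0,$$

where $a'_r=a_r+O(\varepsilon)$. Here constants have been absorbed in $a'_r$, using that the components of $\bar y$ sum to one. This gives (2.2) and (2.3) for the payoffs $a'_r$. Since $\mathcal U$ is open, the modified game belongs to $\mathcal U$ for small $\varepsilon$.

The conditions for the columns give (2.4). The components of $-(1-\delta_2)\beta$ are three different powers of $\varepsilon$.

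Next we verify the hypotheses of Lemma 5.1, for fixed $\tau$ and all small $\varepsilon$. If $g_k\ne g_{k'}$, then $tg_k+\beta_k\ne tg_{k'}+\beta_{k'}$ on $[\tau,1]$ because $\beta$ is small. If $g_k=g_{k'}$, the same holds because $\beta_k\ne\beta_{k'}$. This proves (N2).

For (N1), write the perturbed system as $n$ equations with slack variables. For small $\varepsilon$, its constant vector is not in the span of fewer than $n$ columns. Otherwise a nonzero polynomial in $\varepsilon$ would have arbitrarily small positive roots. So every solution of these equations has at least $n$ nonzero variables.

The point (5.1) at $t_0$ extends to a complementary solution in which the slacks of the central rows and of the columns are zero. Its nonzero variables are $t$ and at most one variable for each equation. If two of the six functions vanished, at most $n-1$ variables would be nonzero. This proves (N1).

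Suppose now that the algorithm ends at the subgame perfect equilibrium. Choose an interior point of its last edge at which all central rows and all columns have positive weight. The algorithm stops when $t$ first vanishes, so $t\ge2\tau$ up to this point, for some $\tau>0$.

For small $\varepsilon$, the same bases define a path in the perturbed system. The last entering variable can also be raised to its chosen value. Indeed, each sign-restricted basic variable is either positive at the chosen point or identically zero on the unperturbed edge. In the second case it keeps its feasible perturbed value.

The perturbed path has $t\ge\tau$, and it ends in $Z$ by Lemma 5.1(a). So it begins in $Z$, and two of $y_1,y_2,y_3$ are positive in the initial basis.

However, a basis of player 2's best response program contains only one of these variables. In the sequence form it consists of $y_\emptyset$ and one column, and in the normal form of one column. This contradiction, with Lemma 3.1, proves the theorem. ∎

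Sequential, extensive form perfect, quasi-perfect, and normal form proper equilibria all have subgame perfect outcomes. For the games in $\mathcal U$, the algorithm therefore misses the outcomes of all these refinements, however often it is restarted.

## 7. Index and stability

Section 7 of SET associates the computed equilibrium with a positive index. For extensive games, the index belongs to a component of equilibria. The indices of all components sum to one, and deleting strategies that are inferior responses throughout a component does not change its index (see Govindan and Wilson, 1997).

**Corollary 7.1:** *For the games in $\mathcal U$, every run with the lexicographic rule ends in the same component, which has index zero. The only component of nonzero index is never reached.*

**Proof:** By Lemma 3.1 and the convexity of $\varphi$, there are two components. Out is an inferior response at the subgame perfect equilibrium. After deleting Out, that equilibrium is unique, so its index is $+1$. The other component has index zero. ∎

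For games near $G$, this component nevertheless contains a stable set in the sense of Kohlberg and Mertens (1986). Let $y^j$ be the point where both rows of $R_j$ in layer 4 are optimal and $\varphi=0$. It is interior to $\Delta$ and persists under small payoff changes.

In the coordinate order $(i,l,j)$, we have

$$101\,(201,0,100)+100\,(0,201,100)\equiv201\,\mathbf e_i,$$

and symmetrically for $\mathbf e_l$. Modulo $(1,1,1)$, the cone generated by the vectors $b_r$ of these two rows thus contains $\mathbf e_i$ and $\mathbf e_l$ in its interior. So the three cones for $j=1,2,3$ cover the plane.

Given small trembles, player 1 can therefore make player 2 indifferent by adding small weights to one of these pairs of rows. With his remaining weight on Out, and with $\bar y=y^j$, this is an equilibrium of the perturbed game. Hence some subset of $\{(\mathrm{Out},y^j):j=1,2,3\}$ is stable.

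## 8. What the starting vector can achieve

A bimatrix game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. Almost all games in $\mathcal U$ have a nondegenerate subgame. Within this class, the three choices of player 2 cannot be reduced to two.

**Proposition 8.1:** *Consider an outside option game with a nondegenerate subgame in which one player has at most two choices. Then a nonempty open set of completely mixed starting vectors leads to a subgame perfect outcome.*

**Proof:** If some equilibrium of the subgame gives player 1 at most his payoff for Out, then every Nash outcome is subgame perfect. So assume that all of them give him more.

The subgame has an equilibrium $(x^\circ,y^\circ)$ with two properties: all its pure best responses lie in its supports, and it is the only equilibrium of the game restricted to those supports. A pure equilibrium has these properties by nondegeneracy.

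If there is no pure equilibrium, suppose that player 2 has two choices; the other case is symmetric. Increase the probability of column 2 from zero to one. The first optimal row has best response 2, and the last has best response 1. So at some point a row with best response 2 is followed by one with best response 1. These two rows form a game with cyclic best responses, whose unique equilibrium is as required.

Take a small closed ball around $(\mathrm{In},x^\circ,y^\circ)$ in which all pure best responses lie in the supports. We claim that, for starting vectors near its center, no solution has $(x+tp,y+tq)$ on its boundary.

Otherwise, taking limits gives such a solution when $(p,q)$ is the center. It has $t<1$. The starting vector makes each player indifferent on his or her support, so $(x,y)/(1-t)$ is an equilibrium of the restricted game. Then $(x+tp,y+tq)$ is the center, a contradiction.

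The computed path thus stays in the ball and ends at its center. ∎

In contrast to subgame perfection, iterated admissibility can always be secured. The argument uses trembles of different orders of magnitude, as in the treatment of dominance by Kohlberg and Mertens (1986).

**Proposition 8.2:** *Every extensive two-person game with perfect recall has a completely mixed starting vector from which the computed equilibrium is realized by strategies that survive iterated elimination of weakly dominated strategies.*

**Proof:** Let $P^0_i\supseteq\cdots\supseteq P^H_i$ be the successive sets of pure strategies of player $i$. Give weight $\theta^{H-k}$ to each strategy in $P_i^k\setminus P_i^{k+1}$, and weight one to each strategy in $P^H_i$. Normalize these weights to obtain $(p,q)$.

For each $\pi\in P_i^k\setminus P_i^{k+1}$, fix a mixed strategy that weakly dominates it against the opponent's set of level $k$. For small $\theta>0$, each of these mixed strategies is strictly better than its $\pi$ against the opponent's starting strategy.

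Consider a solution of (2.1) with $0<t<1$. We show by induction on $k$ that all pure best responses to $(x+tp,y+tq)$ lie in the sets $P_i^k$. This is trivial for $k=0$. If it holds for $k$, then $x/(1-t)$ and $y/(1-t)$ are mixtures over these sets. Each dominating strategy is at least as good as its $\pi$ against the opponent's mixture, and strictly better against the starting strategy. So $\pi$ is not a best response, which proves the claim for $k+1$.

Letting $t\to0$ along the last edge of the path completes the proof. ∎

Our lower bound concerns runs that begin at $t=1$. It does not cover procedures that continue from $t=0$ along other paths, or tracing in a perturbed agent normal form. We have not tried to minimize the number of rows.

## References

Balthasar, A. (2010): "Equilibrium Tracing in Strategic-Form Games," *Economic Theory*, 42, 39–54.

Farina, G., and N. Gatti (2017): "Extensive-Form Perfect Equilibrium Computation in Two-Player Games," *Proceedings of AAAI*; arXiv:1611.05011.

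Goldberg, P. W., C. H. Papadimitriou, and R. Savani (2013): "The Complexity of the Homotopy Method, Equilibrium Selection, and Lemke–Howson Solutions," *ACM Transactions on Economics and Computation*, 1(2); arXiv:1006.5352.

Govindan, S., and R. Wilson (1997): "Equivalence and Invariance of the Index and Degree of Nash Equilibria," *Games and Economic Behavior*, 21, 56–61.

Harsanyi, J. C., and R. Selten (1988): *A General Theory of Equilibrium Selection in Games*. Cambridge: MIT Press.

Hauk, E., and S. Hurkens (2002): "On Forward Induction and Evolutionary and Strategic Stability," *Journal of Economic Theory*, 106, 66–90.

Hofbauer, J. (2003): "Some Thoughts on Sustainable/Learnable Equilibria," manuscript.

Kohlberg, E., and J.-F. Mertens (1986): "On the Strategic Stability of Equilibria," *Econometrica*, 54, 1003–1037.

Koller, D., N. Megiddo, and B. von Stengel (1996): "Efficient Computation of Equilibria for Extensive Two-Person Games," *Games and Economic Behavior*, 14, 247–259.

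Miltersen, P. B., and T. B. Sørensen (2010): "Computing a Quasi-Perfect Equilibrium of a Two-Player Game," *Economic Theory*, 42, 175–192.

Pahl, L., and C. Pimienta (2024): "Robust Equilibria in Generic Extensive Form Games," arXiv:2412.18449.

Savani, R., and B. von Stengel (2016): "Unit Vector Games," *International Journal of Economic Theory*, 12, 7–27.

Shapley, L. S. (1974): "A Note on the Lemke–Howson Algorithm," *Mathematical Programming Study*, 1, 175–189.

van den Elzen, A. H., and A. J. J. Talman (1991): "A Procedure for Finding Nash Equilibria in Bi-Matrix Games," *ZOR – Methods and Models of Operations Research*, 35, 27–43.

van den Elzen, A. H., and A. J. J. Talman (1999): "An Algorithmic Approach toward the Tracing Procedure for Bi-Matrix Games," *Games and Economic Behavior*, 28, 130–145.

von Schemde, A., and B. von Stengel (2008): "Strategic Characterization of the Index of an Equilibrium," *Proceedings of SAGT*, Lecture Notes in Computer Science 4997, 242–254.

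von Stengel, B., A. van den Elzen, and D. Talman (2002): "Computing Normal Form Perfect Equilibria for Extensive Two-Person Games," *Econometrica*, 70, 693–715. Numbering refers to the manuscript of July 31, 2000.

Zhang, B. H., I. Anagnostides, K. Fragkia, M.-F. Balcan, and T. Sandholm (2026): "The Complexity of Proper Equilibrium in Extensive-Form and Polytope Games," arXiv:2602.10096.
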